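# Rediscovery in Society

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit player who has dropped an alternative cannot see it improve. This paper asks whether a society of such players can. A continuum of infinitely lived agents with a common prior choose between a safe arm and a risky arm. The risky arm is initially worth trying and, if bad, may turn permanently good at an unobserved date. Agents see their own outcomes and the current actions of randomly matched partners. We assume that a good arm sometimes yields conclusive good news, and that a bad arm yields strongly misleading good news often enough. We prove that if the hazard rate $\lambda_t$ of improvement is small, and constant or slowly decreasing, then in every equilibrium an improvement at date $\tau$ is adopted with expected delay $O(\log(1/\lambda_\tau))$. With a small constant hazard $\lambda$, the expected number of mistakes per agent is of order $\log(1/\lambda)$, and no strategy profile attains a smaller order. In equilibrium it is at least of order $1/\lambda$ if there are no meetings, if actions are observed with a fixed amount of noise, or if outcomes are free of noise.

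JEL Classification: C73, D82, D83.

Key words: Two-Armed Bandit, Social Learning, Changing Environment, Quickest Detection.

## 1 Introduction

An impatient experimenter may abandon the best alternative for good (Rothschild (1974), Banks and Sundaram (1992)). Camargo (2006, 2014) shows that a large population avoids this fate when its members observe one another's actions and their priors are diverse enough. Optimists keep the best arm in use, and the others eventually notice. The same process, however, wears out the optimists about every other arm. Suppose that a discarded treatment or product later becomes the better choice. Nobody is paid to keep testing it, and each agent would rather wait for news from the others. It is natural to expect the Rothschild effect to return.

We show that, for a class of outcome distributions, it does not. We take the random matching economy of Camargo (2006) with one safe and one risky arm, and let the risky arm turn good, once and for all, at an unobserved date with a small hazard rate. Agents have a common prior under which the risky arm is worth a first try. There are no entrants, trembles, or committed types. Two assumptions are made on outcomes. A good arm sometimes produces a *breakthrough*, which a bad arm never does. A bad arm sometimes produces a strong *false lead*. If agents are matched in every period, we require the strength of false leads to have at least a polynomial tail.

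Suppose the hazard rate is a small constant $\lambda$. Then, in every equilibrium, the fraction of agents using the bad arm falls below $\lambda^{0.9}$ but never below a fixed power of $\lambda$. Whenever the arm improves, this small group sets off a wave of adoption that takes $O(\log(1/\lambda))$ periods. A planner who dictates strategies cannot reduce the order of the resulting loss, while an isolated agent loses at least an order of $1/\lambda$ periods. The result extends to slowly decreasing hazard rates. These include priors under which the arm may never improve, in which case an isolated agent is very likely to miss a late improvement forever.

What keeps the arm in use is rational imitation. When users of a bad arm are very rare, meeting a user is strong evidence that the arm has improved. Agents who meet one try the arm, and are seen in turn. Imitation stops only when users are numerous enough for a meeting to be discounted. The mechanism needs both visible actions and fallible agents. We prove that the loss is again at least of order $1/\lambda$ if actions are misread with any fixed probability, or if outcomes reveal the quality of the arm exactly.

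The closest earlier results are those of Camargo (2006, 2014), which concern the limit of play when payoffs never change. Payoffs are also fixed in Aoyagi (1998), Bolton and Harris (1999), Banerjee and Fudenberg (2004), Frick and Ishii (2024), and Keller, Rady, and Cripps (2005), from whom we take the notion of a breakthrough. Rustichini and Wolinsky (1995) and Keller and Rady (1999) study a single experimenter in a changing world. Our agents' beliefs are those of the detection problem of Shiryaev (1963), with signals that are determined in equilibrium.

Social learning about a changing state is studied by Moscarini, Ottaviani, and Smith (1998), Dasaratha, Golub, and Hak (2023), and Lévy, Pęski, and Vieille (2022). The last paper has short-lived agents and recurrent changes. It finds that equilibrium is inefficient even for very persistent states unless signals are free and unbounded, although a planner can approach efficiency. It also observes that imprecise signals can help by preserving dissent. Our agents are long-lived, pay for their signals by using the risky arm, and face a single change. Antic and Pei (2026) find, in a different model, that imitation can make herds more informative. That noisy observation of actions slows learning goes back to Vives (1993).

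Section 2 describes the model and Section 3 defines equilibrium. Section 4 derives the properties of individual behavior that we use. Section 5 contains the main results, and Section 6 concludes. The remaining proofs are in the appendices.

**Conventions.** Intervals are sets of integers. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the outcome distributions, the rewards, and the parameters $\beta,\pi,q$ introduced below, but never on the hazard rates or the equilibrium.

## 2 The Model

Dates are $t=0,1,\ldots$. There is a unit mass of agents with discount factor $\beta\in[0,1)$. In each period an agent chooses an arm. The safe arm pays zero. If he *uses* the risky arm, he privately observes an outcome in a Polish space and receives a reward that is a function of it. The outcome has law $\nu_B$ if the arm is bad and $\nu_G$ if it is good, independently across agents and dates. The expected rewards are finite, with $r_B<0<r_G$.

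Then, with probability $q\in(0,1]$, the agent meets a randomly drawn partner and sees which arm the partner has just chosen. The case $q=1$ is the one in Camargo (2006). A meeting with a user of the risky arm is a *sighting*. As usual, there is no aggregate uncertainty given the state.

The state is the date $\tau\in\{0,1,\ldots,\infty\}$ from which the risky arm is good. The common prior gives probability $p_\tau$ to $\tau$, and $\bar p_t$ is the probability that $\tau>t$. We assume that $p_0=\pi\in(0,1)$ and $\pi r_G+(1-\pi)r_B>0$. The hazard rate at $t\ge1$ is $\lambda_t=p_t/\bar p_{t-1}>0$, and we set $\lambda_0=\lambda_1$. The prior is *$\delta$-slow* if
$$\lambda_1\le\delta\qquad\text{and}\qquad e^{-\delta}\lambda_t\le\lambda_{t+1}\le\lambda_t\quad\text{for all }t .$$
Constant hazard rates below $\delta$ qualify. So does $\lambda_t=\delta(1+\delta t/2)^{-2}$, under which the arm may never improve.

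**ASSUMPTION 1 (breakthroughs).** *$\nu_G=\ell\,\nu_B+\gamma\nu^*$, where $\gamma>0$, the probability measure $\nu^*$ is singular to $\nu_B$, and the density $\ell$ is $\nu_B$-almost surely positive.*

**ASSUMPTION 2 (false leads).** *Either (a) $q<1$ and $\nu_B(\ell>z)>0$ for all $z$, or (b) there is $a>0$ such that $\nu_B(\ell>z)\ge z^{-a}$ for all large $z$.*

A breakthrough is an outcome drawn from $\nu^*$. An agent is *informed* if he has had one, and *uninformed* otherwise. Assumption 2(a) holds if $q<1$ and the other outcomes are Gaussian, with a higher mean when the arm is good. Assumption 2(b) holds if they are exponential, again with a higher mean when the arm is good.

## 3 Preliminaries

Since matching is anonymous, a strategy profile matters only through its population average, which by Kuhn's theorem is a behavior strategy. Such a strategy determines recursively the law $P_\tau$ of an agent's history in state $\tau$, and the share
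$$x_t^\tau=P_\tau(\text{use at }t).$$
Under $P_\tau$, a sighting occurs at $t$ with probability $qx_t^\tau$, independently of the past. Write $b_t=x_t^\infty$ for the share of users while the arm is bad. Then $x_t^\tau=b_t$ for $t\le\tau$.

**Definition:** *An equilibrium is a strategy that, given the shares it induces, maximizes expected discounted continuation payoffs at almost every history.*

Asymmetric equilibria are covered, because a mixture of optimal strategies is optimal. Equilibria exist. Indeed, identify a strategy with the products of its choice probabilities along finite histories, measuring outcomes by $\nu_B+\nu_G$. These plans form a convex set that is compact in the product of the weak\* topologies. By induction on $t$, shares are continuous in the plan. Payoffs are therefore jointly continuous, and they are affine in the agent's own plan, so the Fan–Glicksberg fixed point theorem applies.

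The *delay* in state $\tau<\infty$ is $D(\tau)=\sum_{t\ge\tau}(1-x_t^\tau)$. The *loss* is the expected number of periods in which an agent chooses the inferior arm:
$$\sum_t\bar p_t\,b_t+\sum_{\tau<\infty}p_\tau D(\tau).$$

The next lemma holds for any strategy. It limits how fast an improvement can become noticeable. Let
$$Z_t^\tau=\sum_{s=\tau}^{t-1}\max\{x_s^\tau,b_s\}.$$

**Lemma 1.** *Let $\tau\le t$. There is a coupling of $P_\tau$ and $P_\infty$ with the following properties.*

*(a) Outside an event of probability at most $Z_t^\tau$, the two histories before $t$ coincide. Consequently,*
$$Z_{t+1}^\tau\le2Z_t^\tau+\min\{x_t^\tau,b_t\}.\tag{1}$$

*(b) Suppose a sighting at $s\in[\tau,t)$ is imposed on both histories. Outside an event of probability at most $Z_t^\tau$, there is no use in $[\tau,s]$, and the histories coincide up to the choice made at $t$ or at the first use after $s$, whichever is earlier.*

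**Proof:** Give both copies the same randomization devices, meeting dates, and outcomes before $\tau$. Determine the partner's arm at each date by a common uniform variable. Histories that agree can separate at $r\ge\tau$ in only two ways. One is a use at $r$, which has probability at most $\min\{x_r^\tau,b_r\}$. The other is a difference in the partner's arm, which has probability at most $|x_r^\tau-b_r|$. These bounds add up to $Z_t^\tau$, and imposing a sighting at $s$ does not affect uses up to $s$. Finally, $|x_t^\tau-b_t|\le Z_t^\tau$ gives (1). □

## 4 The Individual Learning Problem

Fix an equilibrium. Let $O_t$ be an agent's odds, at the start of period $t$, that the arm is good. Let $L_t^\tau$ be the likelihood ratio of his history in state $\tau$ against state $\infty$. Then
$$O_t=\sum_{\tau\le t}w_t^\tau L_t^\tau,\qquad w_t^\tau=p_\tau/\bar p_t .$$
For small $\delta$ we have $w_t^\tau\ge\lambda_\tau$. Each date $s\in[\tau,t)$ contributes to $L_t^\tau$ a factor $\ell$ for an outcome, a factor $x_s^\tau/b_s$ for a sighting, and a factor $(1-x_s^\tau)/(1-b_s)$ for any other meeting.

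Following the idea of Theorem 1 in Camargo (2006), we bound behavior in a way that does not depend on what meetings reveal.

**Lemma 2.** *There is a constant $M\ge1$ such that, for small $\delta$, an agent almost surely uses the risky arm if $O_t>M$ and the safe arm if $O_t<1/M$. Moreover, $b_0=1$.*

**Proof:** Let $p$ be the probability he assigns to a good arm. If $pr_G+(1-p)r_B>0$, then using the risky arm and ignoring its outcome is strictly better than choosing the safe arm. On the other hand, a plan that starts with the risky arm earns at most $(1-p)r_B+r_G\sum_{j\ge0}\beta^j(p+j\delta)$. This is negative if $p$ and $\delta$ are small. □

Lemma 2 is our only use of optimality. Let $k_t^\tau$ be the $P_\tau$-probability of being informed at the start of $t$. Informed agents use the risky arm, so for $t\ge\tau$,
$$k_{t+1}^\tau=k_t^\tau+\gamma(x_t^\tau-k_t^\tau),\qquad k_t^\tau\le k_{t+1}^\tau\le x_t^\tau\le k_{t+1}^\tau/\gamma .\tag{2}$$
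Once the arm is good, each uninformed use is the last one with probability $\gamma$. Hence the expected number of uninformed uses of any given kind is at most $1/\gamma$ times the probability that there is one.

**Lemma 3.** *Let $E$ be an event determined by the history before $t$. Then*
$$P_\infty(E,\text{ use at }t)\le M\sum_{\tau\le t}w_t^\tau\,P_\tau(E,\text{ uninformed use at }t),\tag{3}$$
$$x_t^\tau\ge P_\tau(E)-(M/w_t^\tau)\,P_\infty(E)\qquad\text{for }\tau\le t,\tag{4}$$
$$\sum_t\bar p_t\,b_t\le M/\gamma .\tag{5}$$

**Proof:** A user has $1\le MO_t$, and breakthroughs do not occur under $P_\infty$. Integrating gives (3). An agent on the safe arm has $O_t\le M$, so $w_t^\tau P_\tau\le MP_\infty$ on the set of such histories. This gives (4). For (5), take $E$ to be the sure event in (3), multiply by $\bar p_t$, and sum over $t$. □

Assumption 2 enters only through the following lemma.

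**Lemma 4.** *There is a constant $\alpha$ such that, for small $\delta$, $b_{t+1}\ge\lambda_t^\alpha b_t$ for all $t$.*

**Proof:** In case (a), a user who draws $\ell>M^2$ and meets nobody has $O_{t+1}\ge\ell O_t>M$. In case (b), a user who draws $\ell>M/\lambda_t$ has $O_{t+1}\ge w_{t+1}^tL_{t+1}^t\ge\lambda_t\ell>M$. Here we use that a meeting at $t$ does not distinguish state $t$ from state $\infty$. □

## 5 Long Run Behavior

Our main result is the following.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are constants $\delta,c,C,K>0$ such that, for every $\delta$-slow prior and every equilibrium:*

*(i) $\lambda_t^K\le b_t\le Ce^{-ct}+\lambda_t^{0.9}$ for all $t$;*

*(ii) $1-x_t^\tau\le\lambda_\tau^{-C}e^{-c(t-\tau)}$ for all $\tau\le t<\infty$, and $D(\tau)\le C\log(1/\lambda_\tau)$.*

By (5), the loss with a constant hazard rate $\lambda$ is then at most $C\log(1/\lambda)$. The next result, proved in Appendix D, shows that this order is optimal and that it is lost in three neighboring economies.

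**Theorem 2.** *Suppose Assumption 1 holds and the hazard rate is a sufficiently small constant $\lambda$.*

*(i) Every strategy profile has loss at least $c\log(1/\lambda)$.*

*(ii) Every equilibrium has loss at least $c/\lambda$ after any one of the following changes to the model:*

- *(a) there are no meetings;*
- *(b) the partner's arm is misread, independently across meetings, with a fixed probability $\varepsilon\in(0,1/2)$, on which the constants may depend;*
- *(c) outcomes reveal the quality of the arm, that is, $\gamma=1$ and $\ell=0$.*

The proof also shows that if there are no meetings and the hazard rates are small and summable, then the probability that an agent ever uses the risky arm from date $\tau$ on tends to zero as $\tau\to\infty$. For $\lambda_t=\delta(1+\delta t/2)^{-2}$, Theorem 1 says that society adopts the improvement with delay $O(\log\tau)$.

To see the idea behind Theorem 1, suppose that the arm has just improved. A few users have breakthroughs and stay. Whenever sightings lead agents to try the arm, this informed group grows by a constant factor. The difficulty is to show that this happens often enough, since forward-looking agents may ignore a sighting or act on it much later. If sightings are ignored, then users of the bad arm must be numerous compared with the evidence that a sighting carries. But these users must themselves believe in some recent improvement, and their uses would bring that improvement to light. A spell without imitation therefore depletes the stock of credible improvements. We measure this stock by a potential, and show that it can be replenished essentially only through imitation.

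We now set up the argument. Let $H_t=\log(1/\lambda_t)$, $t^*=\lceil A_0H_0\rceil$, and $T_t=\lceil AH_t\rceil$, where $A\ge8A_0$. For a small $\kappa\in(0,\gamma]$, let
$$v(\tau)=\inf\{t\ge t^*:k_t^\tau\ge\kappa\}.$$
State $\tau$ is *hidden* at $t$ if $\tau\le t<v(\tau)$, and *visible* if $t\ge v(\tau)$.

The constants are chosen in the following order: $A_0$ and $\kappa$ (Appendix A), $K$ (Appendix B), $m$ (Appendix C), then $n$ and $A$ (below), and finally $\delta$. Until the last step of the proof, the constants $c$ and $C$ do not depend on $K$, $n$, or $A$. Since $\delta$ is chosen last, we may assume that $T_t$ is smaller than any fixed negative power of $\lambda_t$, and that
$$\lambda_t^{1.01}\le\lambda_s\le\lambda_t^{0.99}\qquad\text{whenever }|s-t|\le T_t .\tag{6}$$

We prove by induction that $v(\tau)\le\tau+T_\tau$ for all $\tau$. The next four lemmas assume, for a given $\sigma\ge1$, that
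$$v(\tau)\le\tau+T_\tau\qquad\text{for all }\tau<\sigma .\tag{IH}$$

**Lemma 5.** *There are constants $C_0,c_0$, independent of $\kappa$, and $c_1$, such that for all $t\le\sigma+T_\sigma$:*

*(a) $b_t\le C_0e^{-c_0t}+\lambda_t^{0.9}$, and $b_t\le\lambda_t^{0.9}$ if $t\ge t^*$;*

*(b) $1-k_t^\tau\le Ce^{-c_1(t-v(\tau))}$ if $\tau$ is visible at $t$;*

*(c) $\sum_{\tau\le t}w_t^\tau\psi_t^\tau\le C$, where $\psi_t^\tau=k_t^\tau$ if $\tau$ is hidden at $t$, and $\psi_t^\tau=\kappa e^{-c_1(t-v(\tau))}$ if it is visible.*

**Lemma 6.** *$b_\sigma\ge\lambda_\sigma^K$.*

Write $\lambda,H,T$ for $\lambda_\sigma,H_\sigma,T_\sigma$, and let $F=[\sigma+T/2,\sigma+T]$. By (IH), a state that is hidden at $t\in F$ satisfies $\tau\ge\max\{1,t-T\}$. Let
$$Y_t^\tau=\sum_{s=\tau}^{t-1}x_s^\tau,\qquad S_t^\tau=\sum_{s=\tau}^{t-1}b_s .$$

**Lemma 7.** *There is a constant $\theta>0$ such that, if $\tau$ is hidden at $t\in F$ and $k=k_t^\tau$, then*
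$$Y_t^\tau\le\min\{Tk/\gamma,\;C\sqrt k\},\qquad S_t^\tau\le C\min\{k^\theta,e^{-c_0\tau}\}+\lambda^{0.8},\qquad Z_t^\tau\le Ck^\theta+\lambda^{0.8}\le\tfrac1{10}.$$

Let $w^\tau=p_\tau/\bar p_{\sigma-1}$, so that $w^\tau\le w_t^\tau\le2w^\tau$ for $t\in F$. The potential is
$$\Psi_t=\sum_{\tau\le t}w^\tau\psi_t^\tau .$$
A *window* is a set $I=[t_0,t_0+n)$ with $t_0$ and $t_0+n$ in $F$. Define
$$f(s,I)=P_\infty(\text{the first use after }s\text{ falls in }I\mid\text{sighting at }s).$$
The window is *responsive* if $f(s,I)\ge1/(2n)$ for some $s\in I$.

**Lemma 8.** *There is a constant $m$ such that, for all large even $n$, each window $I=[t_0,t_0+n)$ can be assigned a number $\Theta(I)\ge1$ with the following properties.*

*(a) $\sum_I\sqrt{\Theta(I)}\le CT$ for any collection of disjoint windows.*

*(b) $\Psi_{t_0+n}\le C2^n\Theta(I)\Psi_{t_0}$.*

*(c) If $I$ is not responsive and $\Theta(I)<2^{n/(3m)}$, then $\Psi_t\le\Psi_{t_0}/2$ for some $t\in(t_0,t_0+n]$.*

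*(d) If $I$ is responsive and $Z_{t_0+n}^\sigma\le1/(4n)$, then $k_{t_0+n}^\sigma\ge(1+\gamma q/(4n))\,k_{t_0}^\sigma$.*

The number $\Theta(I)$ measures the backlog of old sightings that agents act on during $I$.

**Proof of Theorem 1:** Since $k_1^0=\gamma\ge\kappa$, we have $v(0)=t^*\le T_0$. Assume (IH) and suppose, for a contradiction, that $v(\sigma)>\sigma+T$. Then $\sigma$ is hidden throughout $F$. By Lemma 6, $k_t^\sigma\ge\gamma\lambda^K$ for $t>\sigma$. Together with Lemma 5(c), this gives
$$\gamma\lambda^{K+1}\le\Psi_t\le C\qquad\text{for }t\in F .\tag{7}$$

Walk through $F$ from its left end as follows. At $t_0$, consider the window $I$ that starts there, and call it *congested* if $\Theta(I)\ge2^{n/(3m)}$. If $I$ is congested or responsive, move to $t_0+n$. Otherwise move to the date given by Lemma 8(c), at which the potential has halved. Stop when no window fits. Let $N_c$ count the congested steps, $N_r$ the other responsive steps, and $N_h$ the halving steps.

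For large $n$, every congested window satisfies
$$\max\{1,\log(C2^n\Theta(I))\}\le\sqrt{\Theta(I)}/n^2 .$$
The congested windows in the walk are disjoint. By Lemma 8(a) and (b), $N_c\le CT/n^2$, and these steps raise $\log\Psi$ by at most $CT/n^2$ in total. Each of the $N_r$ steps raises it by at most $Cn$. Hence (7) implies that $N_h\le C(KH+nN_r+T/n^2)$. Every step has length at most $n$, so
$$T/2\le CT/n+Cn(KH+nN_r).$$
Fix $n$ so large that the first term on the right is at most $T/4$.

It remains to bound $N_r$. By Lemma 7 there is $\kappa_n>0$ such that $k_t^\sigma\le\kappa_n$ implies $Z_t^\sigma\le1/(4n)$. Since $Y_{\sigma+T}^\sigma<1$, we have $k_t^\sigma\le\kappa_n$ at all but the last $1/\kappa_n+1$ dates of $F$. As $k_t^\sigma\ge\gamma\lambda^K$ on $F$, Lemma 8(d) gives $N_r\le CnKH+1/\kappa_n+1$.

Thus $T\le C'KH$, where $C'$ depends on $n$ but not on $A$. Choosing $A>C'K$ yields the contradiction and completes the induction. Lemmas 5 and 6 now hold for every $\sigma$, which gives (i). Part (ii) follows from $1-x_t^\tau\le1-k_t^\tau\le Ce^{-c_1(t-\tau-T_\tau)}$. □

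## 6 Conclusion

With breakthroughs and false leads, a society of selfish agents never quite abandons the risky arm, and it adopts a rare improvement with a loss of the smallest possible order. The dissenters who make this possible are produced by equilibrium play, so no diversity of priors is needed.

Our proof covers one risky arm and one permanent change, and it uses the continuum, since the mass of dissenters is a power of the hazard rate. We do not know whether the result holds without breakthroughs, or when the arm can also turn bad again.

## References

[1] ANTIC, N. and H. PEI (2026). "Informative Imitation", arXiv:2610.25539.

[2] AOYAGI, M. (1998). "Mutual Observability and the Convergence of Actions in a Multi-Person Two-Armed Bandit Model", *Journal of Economic Theory*, **82**, 405-424.

[3] BANERJEE, A. and D. FUDENBERG (2004). "Word-of-Mouth Learning", *Games and Economic Behavior*, **46**, 1-22.

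[4] BANKS, J. and R. SUNDARAM (1992). "Denumerable-Armed Bandits", *Econometrica*, **60**, 1071-1096.

[5] BOLTON, P. and C. HARRIS (1999). "Strategic Experimentation", *Econometrica*, **67**, 349-374.

[6] CAMARGO, B. (2006). "Learning in Society", working paper, University of Western Ontario.

[7] CAMARGO, B. (2014). "Learning in Society", *Games and Economic Behavior*, **87**, 381-396.

[8] DASARATHA, K., B. GOLUB, and N. HAK (2023). "Learning from Neighbours about a Changing State", *Review of Economic Studies*, **90**, 2326-2369.

[9] FRICK, M. and Y. ISHII (2024). "Innovation Adoption by Forward-Looking Social Learners", *Theoretical Economics*, **19**, 1505-1541.

[10] KELLER, G. and S. RADY (1999). "Optimal Experimentation in a Changing Environment", *Review of Economic Studies*, **66**, 475-507.

[11] KELLER, G., S. RADY, and M. CRIPPS (2005). "Strategic Experimentation with Exponential Bandits", *Econometrica*, **73**, 39-68.

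[12] LÉVY, R., M. PĘSKI, and N. VIEILLE (2022). "Stationary Social Learning in a Changing Environment", arXiv:2201.02122.

[13] MOSCARINI, G., M. OTTAVIANI, and L. SMITH (1998). "Social Learning in a Changing World", *Economic Theory*, **11**, 657-665.

[14] ROTHSCHILD, M. (1974). "A Two-Armed Bandit Theory of Market Pricing", *Journal of Economic Theory*, **9**, 185-202.

[15] RUSTICHINI, A. and A. WOLINSKY (1995). "Learning about Variable Demand in the Long Run", *Journal of Economic Dynamics and Control*, **19**, 1283-1292.

[16] SHIRYAEV, A. (1963). "On Optimum Methods in Quickest Detection Problems", *Theory of Probability and Its Applications*, **8**, 22-46.

[17] VIVES, X. (1993). "How Fast Do Rational Agents Learn?", *Review of Economic Studies*, **60**, 329-347.

## Appendix A

By (2), $1-k_{t+1}^\tau=(1-\gamma)(1-k_t^\tau)+\gamma(1-x_t^\tau)$. So exponential decay of $1-x_t^\tau$ implies exponential decay of $1-k_t^\tau$.

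**Proof of Lemma 5:** (A) *The state $\tau=0$.* Let $1\le t\le1/\lambda_0$. Then $\bar p_t\ge c$, so $c\le w_t^0\le C$, and $\sum_{s\le t}b_s\le C$ by (5). Let $J$ count the sightings in $[1,t)$. Under $P_\infty$ the expectation of $e^J$ is at most $C$. Under $P_0$ each date produces a sighting with probability at least $q\gamma$. Applying (4) to the event $J\ge q\gamma(t-1)/2$ shows that $1-x_t^0\le Ce^{-ct}$. Hence
$$Mw_t^0(1-k_t^0)\le C_0e^{-c_0t}\qquad\text{for }t\le1/\lambda_0 .\tag{A.1}$$
Since $\lambda_t\ge\lambda_0e^{-\delta t}$, we can fix $A_0\ge1$ so that the right side is at most $\lambda_t$ when $t\ge t^*$.

(B) *Visible states.* Suppose that $b_s\le\lambda_s^{0.9}$ for all $s\in[t^*,t)$, and that $\tau$ is visible at $t$. Let $j=t-v(\tau)$ and $h=2+\lfloor q\kappa j/2\rfloor$. Let $E$ be the event that there are at least $h$ sightings in $[v(\tau),t)$. Then $P_\tau(E)\ge1-Ce^{-cj}$, while
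$$(M/\lambda_\tau)P_\infty(E)\le M2^j\lambda_\tau^{0.9h-1}\le M2^j\lambda_\tau^{0.4h}\le Me^{-j}.$$
By (4), $1-x_t^\tau\le Ce^{-cj}$. The same applies at all earlier dates from $v(\tau)$ on, so (b) holds at $t$.

(C) *Induction on $t$.* Suppose (a) holds before $t$, so that (b) holds at $t$. By (3),
$$b_t\le M\sum_{\tau\le t}w_t^\tau(1-k_t^\tau).$$
For $\tau\ge1$ we have $w_t^\tau\le2\lambda_te^{3\delta(t-\tau)}$. Hence the states $\tau\ge1$ with $t-\tau\le2T_t$ have total weight at most $\lambda_t^{0.95}$. If $t-\tau>2T_t$, then $\tau<\sigma$, and (IH) gives $t-v(\tau)\ge(t-\tau)/2$. By (b), the states $\tau\ge1$ of this kind contribute at most $C\lambda_t$.

The state $\tau=0$ is covered by (A.1) if $t\le1/\lambda_0$. For larger $t$ we have $t\ge2t^*$, and by (b) it contributes at most $Ce^{2\delta t-c_1t/2}\le\lambda_t$. This proves (a) at $t$. The same estimates, with $\psi_t^\tau$ in place of $1-k_t^\tau$ and with $w_t^0\le C$ for $t\le1/\lambda_0$, prove (c). □

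**Proof of Lemma 7:** We omit the indices $t$ and $\tau$. The bound $Y\le Tk/\gamma$ follows from (2).

We next show that $\min\{Y,1\}^2\le Ck$. If $Y\le\lambda^{0.2}$, then $Y^2\le\lambda^{0.2}Tk/\gamma\le k$. Suppose that $Y>\lambda^{0.2}$, and let $Y'$ be the part of $Y$ that comes from dates $s\ge t^*$. Since $t\ge2t^*$, the remaining part is at most $t^*k_{t^*}/\gamma\le Y'/\gamma$. So $Y'\ge\gamma Y/2$. Let $y=\min\{Y',1\}$.

If $k\ge\gamma y/8$, the claim holds. Otherwise every term of $Y'$ is below $y/8$. The dates in $[\max\{\tau,t^*\},t-1)$ can then be split into two groups, each contributing at least $y/4$ to $Y'$. Let $E$ be the event that there is a sighting in each group. Then $P_\tau(E)\ge(qy/8)^2$, while $P_\infty(E)\le\lambda^{1.6}$ by Lemma 5(a) and (6). By (4),
$$k/\gamma\ge x_{t-1}\ge(qy/8)^2-M\lambda^{0.59}\ge cy^2,$$
because $y\ge\gamma\lambda^{0.2}/2$. This proves the claim.

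For $s\in[\tau,t)$, (1) and (2) give $b_s\le Z_{s+1}\le2^{s+1}k/\gamma$. Combining this with Lemma 5(a), we obtain, for a small $\theta\in(0,1/2]$,
$$b_s\le\min\{2^{s+1}k/\gamma,\;C_0e^{-c_0s}\}+\lambda_s^{0.9}\le Ck^\theta e^{-c_0s/2}+\lambda_s^{0.9}.$$
Summing over $s$ gives the bounds on $S$.

None of these constants depends on $\kappa$. Since $k<\kappa$ and $Z\le Y+S$, we can fix $\kappa$ so small that $Y<1$ and $Ck^\theta+\lambda^{0.8}\le1/10$. □

## Appendix B

**Proof of Lemma 6:** Let $m_0=\lceil4/q\rceil$. Choose $K_0\ge2\alpha+6$ such that
$$\frac{K_0\log2}{2m_0}\ge4+2\alpha m_0,$$
and set $K=K_0+3+2\alpha m_0$.

Let $\tau$ be the last date up to $\sigma$ with $b_\tau\ge\lambda_\tau^{K_0}$. It exists because $b_0=1$, and we may assume that $\tau<\sigma$. In this proof only, $\lambda,H,T$ stand for $\lambda_\tau,H_\tau,T_\tau$, and we omit the superscript $\tau$.

For $s\in(\tau,\sigma]$ we have $b_s<\lambda^{K_0}$. By Lemma 4 and (6), $b_\tau\le\lambda^{K_0-\alpha}$, and $b_{s+1}\ge\lambda^{2\alpha}b_s$ for $s\in[\tau,\tau+T]$. Let $t'$ be the last date with $Z_{t'}\le\kappa/2$. Since $Z_{\tau+1}=b_\tau$ and $Z_t\ge k_t$, (IH) gives $\tau<t'<\tau+T$. Let $t''=\min\{t',\sigma\}$. Call a date $s\in(\tau,t'')$ *loud* if $k_s\ge\lambda^{-2}b_s$.

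(A) *If $t\le t''$ and the $m_0$ dates before $t$ are loud, then $b_t\ge2\min_{s\in[t-m_0,t)}b_s$.*

For each such $s$, consider the following event under $P_\infty$. The only sighting in $[\tau,t)$ is at $s$, there is no use in $[\tau,s]$, and every outcome in $(s,t)$ has $\ell\ge\lambda^{1/(2m_0)}$. The sum of $b_r$ over $[\tau,t)$ is at most $T\lambda^{K_0-\alpha}$, and $\ell>0$ almost surely. So for small $\delta$ the event has probability at least $qb_s/2$. On it,
$$O_t\ge\lambda L_t\ge\lambda\cdot\lambda^{-2}\cdot\lambda^{1/2}(1-Z_t)>M .$$
The $m_0$ events are disjoint and $qm_0/2\ge2$, which proves (A).

(B) *$b_t\ge\lambda^K$ for all $t\in[\tau,t'']$.*

This holds at $\tau$, and we proceed by induction. If some $s\in[\max\{\tau,t-m_0\},t)$ has $b_s>\lambda^{K_0+3}$, then $b_t\ge\lambda^{2\alpha m_0}b_s\ge\lambda^K$. Otherwise $t-m_0>\tau$, and the $m_0$ dates before $t$ are loud, because $k_s\ge\gamma b_\tau\ge\lambda^{K_0+1}$. Then (A) applies.

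(C) If $\sigma\le t'$, then (B) gives $b_\sigma\ge\lambda^K\ge\lambda_\sigma^K$, as required. We show that $t'<\sigma$ is impossible.

In that case, (1) gives $Z_{s+1}+\lambda^{K_0}\le2(Z_s+\lambda^{K_0})$ for $s\in(\tau,t']$, and $Z_{t'+1}>\kappa/2$. Hence every $s\in(\tau,t']$ with $t'+1-s\le K_0H/2$ has $Z_s\ge\kappa\lambda^{K_0/2}/4$. Since $Z_s\le Tk_s/\gamma+T\lambda^{K_0-\alpha}$, every such $s$ has
$$k_s\ge\lambda^{K_0/2+1}\ge\lambda^{-2}b_s .$$
The first inequality fails at $s=\tau+1$, where $k_s=\gamma b_\tau\le\lambda^{K_0/2+3}$. So $t'-\tau>K_0H/2$, and the last $\lfloor K_0H/2\rfloor-1$ dates before $t'$ are loud. By (A) and (B),
$$b_{t'}\ge2^{K_0H/(2m_0)-3}\lambda^K\ge\lambda^{K_0-1}/8\ge\lambda^{K_0}.$$
This contradicts the choice of $\tau$. □

## Appendix C

Here we prove Lemma 8. Fix a window $I=[t_0,t_0+n)$. Write $\Psi=\Psi_{t_0}$, $B(t)=\sum_{s=t_0}^tb_s$, and $B=B(t_0+n-1)$. By Lemma 5(a), $B\le\lambda^{0.8}$.

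Call a state *young* if it is hidden at $t_0$ or belongs to $I$. By (6), the weights $w^\tau$ of the young states add up to at most $\lambda^{0.9}$.

A use at $t\in I$ is *unprompted* if the agent has had no sighting in $[t_0,t)$. In state $\tau$, an agent is *primed* if he had a use or a sighting in $[\tau,t_0)$. Nobody is primed if $\tau\ge t_0$. For young $\tau$ and $t\in I$, let
$$z_t^\tau=P_\tau(\text{the agent is primed and makes an unprompted uninformed use in }[t_0,t]).$$
The agents who used the arm in $[\tau,t_0)$ have mass at most $k_{t_0}^\tau/\gamma$. Hence, for $\tau$ hidden at $t_0$,
$$z_t^\tau\le k_{t_0}^\tau/\gamma+Y_{t_0}^\tau\qquad\text{and}\qquad\gamma z_t^\tau\le k_{t+1}^\tau-k_{t_0}^\tau .\tag{C.1}$$
For young $\tau$ we also have
$$P_\tau(\text{the agent is not primed and makes an unprompted use in }[\max\{\tau,t_0\},t])\le2B(t).\tag{C.2}$$
Indeed, at the first such use the agent has had no earlier use and no sighting since $\tau$. The likelihood ratio of his history is therefore at most $\prod_{s\in[\tau,t)}(1-b_s)^{-1}$, which is at most $2$ by Lemma 7.

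Define $\Theta(I)$ as the smallest number $\Theta\ge1$ such that $z_{t_0+n-1}^\tau\le\Theta k_{t_0}^\tau$ for all $\tau$ hidden at $t_0$. By (C.1) and Lemma 7, $\Theta(I)\le CT$.

**Proof of (a):** Let $\tau$ be hidden at $t_0$, and let $k,Y,S,Z$ denote values at $t_0$. Consider an agent counted in $z_{t_0+n-1}^\tau$ who did not use the arm in $[\tau,t_0)$. He had a sighting at some $s\in[\tau,t_0)$, and his first use after $s$ falls in $I$ and is unprompted.

Given the sighting, this has probability at most $f(s,I)+Z+B$. To see this, apply Lemma 1(b) with $t=t_0$. Outside its exceptional event, the copy in state $\infty$ makes the same first use, unless that copy has a sighting in $I$. Let $\varphi(I)$ be the sum of $f(s,I)$ over the dates $s\in[\sigma-T,t_0)$. Using $Y^2\le Ck$ and $Y\le Tk/\gamma$, we get
$$z_{t_0+n-1}^\tau\le\frac k\gamma\,(1+\varphi(I))+Y(Y+S+B)\le Ck\,(1+\varphi(I)+TS).$$

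By Lemma 7, $TS\le1$ unless $\tau\le C\log T$ and $k\ge T^{-C}$. In that exceptional case, (C.1) gives $z_{t_0+n-1}^\tau\le k/\gamma$ unless $k^\tau$ doubles during $I$. Each of these $C\log T$ states can double from a level above $T^{-C}$ in at most $C\log T$ disjoint windows. So $\Theta(I)\le C(1+\varphi(I))$ for all but $C(\log T)^2$ windows in the collection.

For each $s$, the numbers $f(s,I)$ add up to at most one over disjoint windows. Thus $\sum_I\varphi(I)\le2T$, and
$$\sum_I\sqrt{\Theta(I)}\le CT+C\sqrt T(\log T)^2\le CT .\qquad\square$$

**Proof of (b):** For young $\tau$, let $a_t^\tau$ be the $P_\tau$-probability of a use in $[\max\{\tau,t_0\},t]$. Such a user was informed at $t_0$, or is counted in $z_t^\tau$ or in (C.2), or had a sighting in $[t_0,t)$. With $\Theta=\Theta(I)$, this gives
$$a_t^\tau\le2\Theta k_{t_0}^\tau+3B+\sum_{s<t}a_s^\tau,\qquad\text{and so}\qquad a_t^\tau\le2^n(2\Theta k_{t_0}^\tau+3B).$$

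Now sum (3) over $I$. A young state accounts for at most $a_{t_0+n-1}^\tau/\gamma$ uninformed uses. By Lemma 5(b), a state visible at $t_0$ accounts for at most $(1-k_{t_0}^\tau)/\gamma\le C\psi_{t_0}^\tau$. Hence $B\le C2^n(\Theta\Psi+\lambda^{0.9}B)$, and so $B\le C2^n\Theta\Psi$ for small $\delta$.

Finally, $\psi_{t_0+n}^\tau\le k_{t_0+n}^\tau\le a_{t_0+n-1}^\tau$ for young states, while $\psi^\tau$ decreases for visible ones. Therefore
$$\Psi_{t_0+n}\le\Psi+2^n(2\Theta\Psi+3\lambda^{0.9}B)\le C2^n\Theta\Psi .\qquad\square$$

**Proof of (c):** Suppose that $I$ is not responsive and that $\Theta(I)<2^{n/(3m)}$.

(A) *A lower bound on the mass of users.* Let $X_s$ be the sum of $w^\tau x_s^\tau$ over the states hidden at $s$. We claim that
$$X_s\le4Mb_s\qquad\text{for }s\in[t_0,t_0+n-2].\tag{C.3}$$
If $\tau$ is hidden at $s$, then $P_\infty(L_s^\tau<1/2)\le2Z_s^\tau\le1/5$ by Lemmas 1(a) and 7. By Markov's inequality, with $P_\infty$-probability at least $3/5$ the states with $L_s^\tau\ge1/2$ account for at least half of $X_s$. With probability at least $1/2$, this holds and the agent does not use the arm at $s$. A sighting at $s$ then gives him odds $O_{s+1}\ge X_s/(4b_s)$. If (C.3) failed, we would have $f(s,I)\ge1/2$.

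(B) *An upper bound on the mass of users.* Let $C_1=8M/\gamma$ and $m=\lceil16MC_1/\gamma\rceil$. By (C.1) and Lemma 7, there is a constant $\kappa'\in(0,\kappa)$ such that $z_t^\tau\le\kappa/m$ whenever $\tau$ is hidden at $t_0$ and $k_{t_0}^\tau\le\kappa'$. Let $\mathcal A$ be the set of these states, and let
$$V(t)=\sum_{\tau\in\mathcal A}w^\tau z_t^\tau\le\Theta(I)\Psi .$$

Under $P_\infty$, the expected number of prompted uses in $[t_0,t]$ is at most $n\sum_{s\in[t_0,t)}b_sf(s,I)\le B(t)/2$. So unprompted uses make up at least half of $B(t)$, and we apply (3) to them. For $\tau\in\mathcal A\cup I$, the probability of an unprompted uninformed use in $[\max\{\tau,t_0\},t]$ is at most $z_t^\tau+2B(t)$ by (C.2). For any other $\tau\le t$ it is at most $1-k_{t_0}^\tau\le C\psi_{t_0}^\tau/\kappa'$. Thus
$$\frac{B(t)}2\le\frac{2M}\gamma\Big[V(t)+C\Psi/\kappa'+2\lambda^{0.9}B(t)\Big].$$
For small $\delta$, it follows that
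$$B(t)\le C_1V(t)+C_2\Psi\qquad\text{for }t\in I,\tag{C.4}$$
where $C_2\ge C_1$ does not depend on $n$.

(C) *Combining the bounds.* Let $t_0\le t\le t_0+n-2-m$ and $\tau\in\mathcal A$. If $\tau$ is still hidden at $t+m$, then $x_s^\tau\ge k_{t+1}^\tau\ge\gamma z_t^\tau$ for all $s\in(t,t+m]$. If not, then $x_s^\tau\ge\kappa\ge mz_t^\tau$ at $s=v(\tau)-1$. In both cases $\tau$ contributes at least $m\gamma w^\tau z_t^\tau$ to $\sum_{s=t_0}^{t+m}X_s$. By (C.3) and (C.4),
$$B(t+m)\ge\frac{m\gamma}{4M}V(t)\ge4C_1V(t)\ge4\big(B(t)-C_2\Psi\big).$$

Let $t_1=t_0+n/2$, and suppose that $B(t_1)\ge2C_2\Psi$. Then $B(\cdot)$ doubles every $m$ periods from $t_1$ to $t_0+n-2$. If $n\ge6m+12$, this makes at least $n/(3m)$ doublings. But (C.4) gives $B\le2C_2\Theta(I)\Psi$, so $\Theta(I)\ge2^{n/(3m)}$, contrary to our assumption. Hence $B(t_1)<2C_2\Psi$.

(D) *The potential falls.* Consider $\sum_{t=t_0}^{t_1}\Psi_t$. While hidden, the states contribute at most $\sum_{t=t_0}^{t_1}X_t$. The states visible at $t_0$ contribute at most $C\Psi$. A state that becomes visible in $(t_0,t_1]$ contributes at most $C\kappa w^\tau\le Cw^\tau x_{v(\tau)-1}^\tau$ from then on, and $w^\tau x_{v(\tau)-1}^\tau$ is one of the terms of $X_{v(\tau)-1}$. By (C.3) and step (C),
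$$\sum_{t=t_0}^{t_1}\Psi_t\le C\Psi+CB(t_1)\le C_3\Psi,$$
where $C_3$ does not depend on $n$. If $n\ge4C_3$, some $t\in(t_0,t_1]$ has $\Psi_t\le\Psi/2$. □

**Proof of (d):** Choose $s\in I$ with $f(s,I)\ge1/(2n)$. In state $\sigma$, a sighting at $s$ has probability $qx_s^\sigma\ge qk_{t_0}^\sigma$. By Lemma 1(b), given this sighting, the agent's first use since $\sigma$ falls in $I$ with probability at least $1/(2n)-1/(4n)$. That use is a breakthrough with probability $\gamma$. □

## Appendix D

**Proof of Theorem 2:** Let $H=\log(1/\lambda)$. For $1\le t\le2/\lambda$ we have $\bar p_t\ge c$ and $c\lambda\le p_t\le\lambda$.

(i) We may assume that the loss is at most $H$, so that $\sum_{t\le2/\lambda}b_t\le CH$. Let $J=\lfloor H/3\rfloor$. By averaging, at least half of the dates $\tau\in[1,1/\lambda]$ satisfy $\sum_{s=\tau}^{\tau+J}b_s\le\lambda^{1/2}$. For these dates, (1) gives
$$x_t^\tau\le Z_{t+1}^\tau\le2^J\lambda^{1/2}\le1/2\qquad\text{for }t\in[\tau,\tau+J].$$
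So $D(\tau)\ge J/2$ with probability at least $c$.

(ii) The proofs of Lemmas 2 and 3 apply unchanged in all three cases.

(a) Without meetings, $P_\tau$ and $P_\infty$ agree up to the first use from $\tau$ on. So the $P_\tau$-probability of a use in $[\tau,t]$ is at most $\sum_{s=\tau}^tb_s$. By (5), $\sum_{t\le2/\lambda}b_t\le C$. By averaging, for a small $c$ at least half of the dates $\tau\in[1,1/\lambda]$ have $x_t^\tau\le1/2$ throughout $[\tau,\tau+c/\lambda]$. This gives the bound.

If the hazard rates are instead summable, then $\bar p_t$ is bounded away from zero, and (5) gives $\sum_{s\ge\tau}b_s\to0$. This proves the remark after the theorem.

(b) Count the meetings in $[1,t)$ at which the partner appears to use the risky arm. For $t\le1/\lambda$, the mean of this count under $P_0$ exceeds its mean under $P_\infty$ by at least $q(1-2\varepsilon)(\gamma(t-1)-C)$. Hoeffding's inequality and (4) therefore give (A.1), with constants that depend on $\varepsilon$. Define $t^*$ as in Appendix A.

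Let $N=\lfloor c/\lambda\rfloor$, with $c\le1$ so small that $(M/\gamma)\sum_{\tau=1}^Nw_N^\tau\le1/4$. For $t\in[t^*,N]$, put
$$Q_t=\sum_{s=t^*}^tb_s,\qquad R_t=\max_{t^*\le\tau\le t}P_\tau(\text{a use in }[\tau,t]).$$
Sum (3) over $[t^*,t]$, treating separately the states $\tau=0$, $1\le\tau<t^*$, and $\tau\ge t^*$. This yields
$$Q_t\le C\lambda t^*+R_t/4 .\tag{D.1}$$

We show by induction that $Q_t,R_t\le\lambda^{0.9}$. Suppose this holds before $t$, and let $\tau\in[t^*,t]$. Because of the noise, the log-likelihood ratios of the meetings in $[\tau,t)$ are bounded in absolute value by $C\lambda^{0.9}$. Under $P_\tau$ they are independent, with means at most $C\lambda^{1.8}$. By Hoeffding's maximal inequality, their partial sums stay below $\log2$ except with probability $\exp(-c\lambda^{-0.8})\le\lambda$.

Until the first use from $\tau$ on, these are the only terms in $\log L^\tau$. Hence $R_t\le2Q_t+\lambda$. Together with (D.1), this gives $Q_t,R_t\le C\lambda H\le\lambda^{0.9}$ and completes the induction. Thus $D(\tau)\ge N/4$ for all $\tau\in[t^*,N/2]$, an event of probability at least $c$.

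(c) All agents use the risky arm at date zero and learn whether $\tau=0$. Suppose that $\tau\ge1$. As long as nobody has used the arm again, meetings are uninformative and $O_t=\sum_{s=1}^tw_t^s$. This is below $1/M$ for $t\le c/\lambda$. By Lemma 2 and induction, nobody uses the arm in $[1,c/\lambda]$. So $D(\tau)\ge c/(3\lambda)$ for all $\tau\in[1,c/(2\lambda)]$, and the loss is at least a constant times $1/\lambda$. □
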